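# Three Moments or Few Factors: Limits of Robust Inference in Locally Misspecified Bipartite Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when root-$n$ inference on a coefficient is possible uniformly over a neighborhood of local misspecification. We study a sparse bipartite logit model with bounded regressors and unknown, bounded degree heterogeneity. If the node covariates are atomless and only the $p$th moment of the misspecification is bounded, with $2\le p<3$, the minimax error is of order $n^{1-p/2}/\log^p n$. We find its exact constant. In particular, the best rate over the mean-square neighborhood of Candelaria and Zhang (2024) is $1/\log^2 n$. For interactive fixed effects that are bounded in mean square, we find the minimax rate for every number of factors $r$. It is $n^{-1/2}$ if and only if $r=O(\log n\log\log n)$. Finally, with i.i.d. node effects and a fixed set of instruments, the bias-aware interval is uniformly valid under three moments. It is also uniformly valid under two moments and $r=o(\log n\log\log n)$, once the network has been pruned by a convex program.

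## 1 Introduction

A bias-aware confidence interval asks the researcher for a bound on misspecification and promises coverage whenever that bound holds. Candelaria and Zhang (2024), henceforth CZ, develop such intervals for sparse bipartite networks with $n$ nodes. They perturb the log-odds of a link by $n^{-1/2}\eta_{ij}$ and compute the worst-case bias over $\mathbb E\eta_{ij}^2\le\bar\sigma^2$. Their coverage theorem also assumes an exponential moment for the perturbation and link probabilities of order $1/n$ (their Assumptions 1.2 and 3.1). Neither condition appears in the interval. We study how far these conditions can be weakened for inference on a coefficient, keeping the regressors and the degree heterogeneity bounded.

We first show that they cannot simply be dropped. With atomless covariates, no estimator converges faster than $1/\log^2 n$ over the mean-square neighborhood. Every interval of root-$n$ length has asymptotic worst-case coverage zero there.

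The cause is sparsity. The baseline log-odds are about $-\log n$, so a perturbation can create a link at a quadratic cost of $\log^2 n$. The neighborhood pays for order $n/\log^2 n$ such links, while sampling noise amounts to order $\sqrt n$ links. We obtain the exact asymptotic minimax error under a $p$th moment bound for each $p\in[2,3)$. At $p=3$, the bias-aware interval with a fixed set of instruments is uniformly valid.

We then turn to interactive fixed effects, which appear in the first example of CZ. We keep the mean-square bound and restrict the perturbation to have rank at most $r$. We determine the minimax rate for all $r$, including its logarithmic factors. For $r\le n^{1-c}$ with any fixed $c>0$, it is
$$
\frac1{\sqrt n}\left(1+\sqrt{\frac{r}{\log n\,\log\log n}}\right).
$$
The rate is attained by discarding as little link weight as possible, subject to a bound on the operator norm of the adjacency matrix. The lower bound uses a low-rank perturbation to create small stars that imitate ordinary degree heterogeneity. It requires that this heterogeneity be unknown, and it treats the factors as fixed effects that need not be i.i.d.

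Our paper is related to work on bias-aware inference and local misspecification (Donoho 1994; Armstrong and Kolesár 2021; Bonhomme and Weidner 2022; Andrews, Li and Shang 2026). That work obtains its bounds in Gaussian experiments. The perturbations that determine our bounds are rare and large, and the Gaussian approximation misses them. The sparse asymptotics are those of Graham (2020). Armstrong, Weidner and Zeleneev (2023) use the duality of the nuclear and operator norms to control weak factors in linear panels. We borrow this duality and apply it to the observed links.

The paper is also related to edge density estimation when a fraction of the nodes is corrupted (Acharya et al. 2022; Chen, Ding, Hua and Steurer 2024; Chen, Ding, Hua and Tiegel 2025). Those results concern a different neighborhood and are tight up to logarithmic factors. Here the logarithmic factors decide whether root-$n$ inference is possible, so we need bounds that match up to constants. Other borrowed techniques are credited where they are used.

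Section 2 presents the model and the procedures. Section 3 gives conditions for uniform coverage. Section 4 gives the minimax bounds, and Section 5 concludes. All proofs are in the appendix.

**Notation.** For a matrix, $\|\cdot\|_1$ is the sum of the absolute entries, and $\|\cdot\|_F$, $\|\cdot\|_{op}$, $\|\cdot\|_*$ are the Frobenius, operator and nuclear norms. We write $x_\pm=\max(\pm x,0)$ and $\mathbb P_{N,M}f=(NM)^{-1}\sum_{ij}f_{ij}$. Total variation distance is $\mathrm{TV}$, and "w.p.a.1" means with probability approaching one.

## 2 Model

There are $N$ scientists and $M$ projects, and $n=N+M$. Their observed attributes are $X_i$ and $W_j$, and their latent attributes are $A_i$ and $B_j$. Let $R_{ij}=(1,z(X_i,W_j)^\top)^\top$. Links are formed according to
$$
Y_{ij}=\mathbf 1\{U_{ij}\le R_{ij}^\top\theta-\log n+\log g_{ij}+n^{-1/2}v_{ij}\}.\tag{2.1}
$$
Here $g_{ij}=g(X_i,A_i,W_j,B_j)$ is degree heterogeneity and $v=(v_{ij})$ is the misspecification. We write $\lambda_{ij}(\theta)=\exp(R_{ij}^\top\theta)$. The parameter of interest is $\Psi=\Gamma^\top\theta$ for a fixed $\Gamma\ne0$.

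**Assumption 1.**

1. $\{(X_i,A_i)\}$ and $\{(W_j,B_j)\}$ are independent i.i.d. samples, and $M/n\to\phi\in(0,1)$. The $U_{ij}$ are i.i.d. standard logistic and jointly independent of the node attributes and $v$.
2. The laws of $X_i$ and $W_j$ are fixed, $R_{ij}$ is bounded, and $\mathbb ER_{ij}R_{ij}^\top$ is nonsingular.
3. $\theta$ lies in a fixed compact convex set $\Theta$ with nonempty interior.
4. $0<g_{ij}\le\bar g$ for a fixed $\bar g>1$, and $\mathbb E(g_{ij}\mid X_i,W_j)=1$.

The function $g$, the conditional laws of $A_i$ and $B_j$, and the law of $v$ are unknown and may change with $n$.

### 2.1 Neighborhoods of Misspecification

We call the perturbation *sampled* if $v_{ij}=v(X_i,A_i,W_j,B_j)$ for a measurable function $v$. Fix $\bar\sigma>0$. We consider three classes of models satisfying Assumption 1.

- $\mathcal M_n(p)$: the perturbation is sampled and $\mathbb E|v_{ij}|^p\le\bar\sigma^p$.
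- $\mathcal M_n^0(p)$: the subclass of $\mathcal M_n(p)$ with $g\equiv1$ and $v_{ij}=\eta(X_i,W_j)$.
- $\mathcal R_n(r)$: $v$ is a random matrix of rank at most $r$ with $\mathbb E\,\mathbb P_{N,M}v^2\le\bar\sigma^2$. It may depend arbitrarily on the node attributes.

Every model in $\mathcal M_n^0(2)$ satisfies equation (2.3) of CZ and lies in their neighborhood. The class $\mathcal R_n(r)$ describes interactive fixed effects $v_{ij}=v_i^\top v_j$ of dimension $r$.

Fix $\alpha\in(0,1/2)$. We measure accuracy over a class $\mathcal P$ by
$$
\chi(\mathcal P)=\inf\Big\{c:\ \sup_{P\in\mathcal P}P(|\hat\Psi-\Psi|>c)\le\alpha\ \text{ for some estimator }\hat\Psi\Big\}.
$$
This is the smallest half-length of a uniformly valid fixed-length interval. The estimator can be any function of the data.

### 2.2 Spectral Pruning

For $1\le r\le n$ and large $n$, define
$$
\epsilon_n=\frac{\sqrt{r/n}}{\log n},\qquad \ell_n=\frac{\log(1/\epsilon_n)}{\log\log(1/\epsilon_n)}.
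$$
The pruned network $\tilde Y$ solves the convex program
$$
\max_y\ \sum_{ij}y_{ij}\quad\text{subject to}\quad 0\le y_{ij}\le Y_{ij},\quad \|y\|_{op}\le C_0\sqrt{\ell_n}.\tag{2.2}
$$
Ties are broken by the smallest Frobenius norm. The constant $C_0$ is any number above a threshold that depends only on the upper bound for $g_{ij}\lambda_{ij}(\theta)$.

### 2.3 Robust Confidence Interval

We write the CZ construction for a general array $y$, using a Poisson initial estimator and the usual two-way variance estimator. Let $\hat\theta=\hat\theta(y)$ maximize $\mathbb P_{N,M}\{nyR^\top\vartheta-\lambda(\vartheta)\}$ over $\vartheta\in\Theta$. Given instruments $H_{ij}=H(X_i,W_j)$, put $\hat s_{ij}=\{ny_{ij}-\lambda_{ij}(\hat\theta)\}H_{ij}$ and
$$
\hat G=\mathbb P_{N,M}\lambda(\hat\theta)HR^\top,\quad
\hat B=\mathbb P_{N,M}\lambda(\hat\theta)^2HH^\top,\quad
\hat\Sigma=\frac n{(NM)^2}\sum_{i=i'\text{ or }j=j'}\hat s_{ij}\hat s_{i'j'}^\top .
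$$
Let $\hat\kappa$ minimize $\kappa^\top(\hat\Sigma+\bar\sigma^2\hat B)\kappa$ subject to $\hat G^\top\kappa=\Gamma$. The estimator is $\hat\Psi=\Gamma^\top\hat\theta+\hat\kappa^\top\mathbb P_{N,M}\hat s$, and the interval is
$$
CI(y)=\hat\Psi\pm cv_\alpha\!\left(\bar\sigma\sqrt{\frac{\hat\kappa^\top\hat B\hat\kappa}{\hat\kappa^\top\hat\Sigma\hat\kappa}}\right)\sqrt{\frac{\hat\kappa^\top\hat\Sigma\hat\kappa}n},
$$
where $cv_\alpha(b)$ is the $1-\alpha$ quantile of $|\mathcal N(b,1)|$.

## 3 Asymptotic Size Control

For a sampled perturbation, let $\eta_{ij}=\mathbb E(g_{ij}v_{ij}\mid X_i,W_j)$. This quantity determines the first-order change in the link probability given the covariates.

**Assumption 2.**

1. The perturbation is sampled, $\mathbb E\eta_{ij}^2\le\bar\sigma^2$, and $\mathbb Ev_{ij}^2\le C_1$ for a fixed constant $C_1$.
2. $H$ is a fixed bounded vector that includes $R$, and $\mathbb EH_{ij}H_{ij}^\top$ is nonsingular.

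The researcher does not need to know $C_1$. Let $Y^0$ be the network that (2.1) would produce with $v=0$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, together with one of the following:*

*(a) $\mathbb E(v_{ij})_+^3\le C_1$, and $y=Y$;*

*(b) $\operatorname{rank}(v)\le r=o(\log n\log\log n)$, and $y=\tilde Y$.*

*Then $\liminf_n\inf_PP(\Psi\in CI(y))\ge1-\alpha$, where the infimum is over all such models. Uniformly over these models, the length of $CI(y)$ is $O_P(n^{-1/2})$ and differs from that of $CI(Y^0)$ by $o_P(n^{-1/2})$.*

Neither case requires the link probabilities to be $O(1/n)$. The last claim says that pruning has no first-order cost.

**Remark 1 (The need for pruning).** Let $A_i$ and $B_j$ be Bernoulli with mean $\bar\sigma/(3\sqrt n\log n)$, independent of the covariates. Let $g\equiv1$ and $v_{ij}=3\sqrt n(\log n)A_iB_j$. This perturbation has rank one and $\mathbb Ev_{ij}^2=\bar\sigma^2$. It creates a complete block with order $n/\log^2n$ links. In a model with only an intercept, the unpruned estimator $\hat\theta(Y)$ then has error of order $1/\log^2n$.

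## 4 Asymptotic Optimality

### 4.1 Moment Neighborhoods

Define
$$
I_\pm(\delta;\theta)=\mathbb E\lambda_{ij}(\theta)(R_{ij}^\top\delta)_\pm,\qquad
\omega(\theta)=\max\{\Gamma^\top\delta:\ I_+(\delta;\theta)\le1,\ I_-(\delta;\theta)\le1\}.
$$
The constraint set is a compact neighborhood of zero, so $0<\omega(\theta)<\infty$. Since $R_{ij}$ is bounded, $\log\omega$ is Lipschitz. Let $\bar\omega=\max_\Theta\omega$.

**Theorem 2.** *Suppose Assumption 1 holds, the laws of $X_i$ and $W_j$ are atomless, and $2\le p<3$. Let $a_n=\bar\sigma^pn^{1-p/2}/\log^pn$.*

*(i) Both $\chi(\mathcal M_n^0(p))/a_n$ and $\chi(\mathcal M_n(p))/a_n$ converge to $\bar\omega/2$.*

*(ii) Suppose an interval $CI_n$ has length $o_P(a_n)$ when $g\equiv1$, $v=0$, and $\theta$ equals some fixed interior point of $\Theta$. Then $\inf_{P\in\mathcal M^0_n(p)}P(\Psi\in CI_n)\to0$.*

Thus the exponent three in Theorem 1(a) cannot be lowered for any procedure. At $p=2$, the minimax half-length is asymptotic to $\bar\sigma^2\bar\omega/(2\log^2n)$. This does not contradict the theorems of CZ, since the least favorable models violate their additional assumptions.

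**Example 1 (A binary regressor).** Let $z(X_i,W_j)\in\{0,1\}$ have mean $\varrho$, let $\theta=(\log\alpha_0,\beta)$, and let $\Psi=\beta$. Then
$$
\omega(\theta)=\frac1{\alpha_0(1-\varrho)}+\frac1{\alpha_0e^\beta\varrho}.
$$

**Remark 2 (Discrete covariates).** If $X_i$ or $W_j$ has finite support, the matrix $\eta(X_i,W_j)$ has bounded rank. Theorem 1(b) then gives root-$n$ inference over $\mathcal M_n^0(2)$. Hence the atomless condition in Theorem 2 cannot be omitted.

### 4.2 Interactive Fixed Effects

**Theorem 3.** *Suppose Assumption 1 holds. For all large $n$ and all $1\le r\le n$,*
$$
\chi(\mathcal R_n(r))\asymp\frac1{\sqrt n}+\min\Big\{\epsilon_n\sqrt{\ell_n},\ \frac1{\log^2n}\Big\},
$$
*with constants that do not depend on $n$ or $r$. The estimator $\Gamma^\top\hat\theta(\tilde Y)$ attains this rate. In particular, $\chi(\mathcal R_n(r))=O(n^{-1/2})$ if and only if $r=O(\log n\log\log n)$.*

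The covariates in Theorem 3 may be discrete or continuous.

**Remark 3 (Scope).** The upper bound covers i.i.d. factors. The lower bound uses unknown degree heterogeneity and factors that are dependent across nodes. We do not claim that the threshold is necessary when the factors are i.i.d. or when $g\equiv1$ is known.

## 5 Conclusion

In a sparse logit network with atomless covariates, a mean-square bound on local misspecification supports only logarithmic accuracy. A third moment restores root-$n$ inference, and no lower moment does. For interactive fixed effects with unknown degree heterogeneity, the mean-square bound suffices exactly when the number of factors is $O(\log n\log\log n)$. These results are asymptotic, and we have not studied the finite-sample choice of $C_0$.

# Mathematical Appendix

Stochastic orders hold along arbitrary sequences of models in the class under study, and hence uniformly. The letter $C$ denotes constants that depend only on the fixed elements of the model.

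Put $V=n^{-1/2}v$ and $q_{ij}=g_{ij}\lambda_{ij}(\theta)/n$, so the conditional odds of a link are $q_{ij}e^{V_{ij}}$. Let $Y^c$ be the *capped* network, obtained from (2.1) by replacing $V_{ij}$ with $\min(V_{ij},1)$. Let $Y^+=Y-Y^c\ge0$.

Fix $C_*\ge e\sup g_{ij}\lambda_{ij}$ and let $Y^*_{ij}=\mathbf 1\{U_{ij}\le\log(C_*/n)\}$. Then $Y^c\le Y^*$, and the links of $Y^*$ are independent with probability at most $C_*/n$. A given node has at least $k$ links in $Y^*$ with probability at most $C_*^k/k!$. In particular, all degrees in $Y^c$ are at most $\log n$ w.p.a.1.

The following lemmas are proved in Appendix D.

**Lemma 1.** *Suppose Assumption 1 holds and $\mathbb E\,\mathbb P_{N,M}v^2=O(1)$.*

*(i) For fixed $p\ge2$, $\ \mathbb E\|Y^+\|_1\le(1+o(1))(\log n)^{-p}\sum_{ij}\mathbb E(V_{ij})_+^p$.*

*(ii) For a fixed bounded $h(X_i,W_j)$, $\ \mathbb P_{N,M}\{nY^c-\lambda(\theta)\}h=O_P(n^{-1/2})$.*

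*(iii) W.p.a.1, every array $y$ satisfies $\|\hat\theta(y)-\theta\|\le C\|y-Y^c\|_1/n+O_P(n^{-1/2})$.*

**Lemma 2.** *If in addition $\operatorname{rank}(v)\le r\le n$, then*
$$
\|\tilde Y-Y^c\|_1/n=O_P\big(\min\{\epsilon_n\sqrt{\ell_n},\ \log^{-2}n\}\big).
$$

The lower bounds use the two-point method. Suppose two laws of the data are mixtures of members of $\mathcal P$ with targets $\Psi_0$ and $\Psi_1$, respectively. If their total variation distance is below $1-2\alpha$, then
$$
\chi(\mathcal P)\ge|\Psi_1-\Psi_0|/2.\tag{1}
$$
Otherwise two disjoint events would have probability at least $1-\alpha$, one under each law.

We also fix a vector $\delta_0$ with $1\le R_{ij}^\top\delta_0\le2$ and $\Gamma^\top\delta_0\ne0$. Such a vector exists near $(3/2,0,\dots,0)^\top$.

## A Proof of Theorem 1

In case (a), Lemma 1(i) gives $\mathbb E\|Y-Y^c\|_1\le C\sqrt n/\log^3n$. In case (b), $\ell_n\asymp\log n/\log\log n$, so $\epsilon_n\sqrt{\ell_n}=o(n^{-1/2})$ and Lemma 2 applies. In both cases, using Lemma 1(iii),
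$$
\|y-Y^c\|_1=o_P(\sqrt n),\qquad\hat\theta-\theta=O_P(n^{-1/2}).\tag{A.1}
$$

### Step 1: Normal Approximation

Write $\lambda=\lambda(\theta)$, $s_{ij}=(nY^c_{ij}-\lambda_{ij})H_{ij}$ and $S_n=\sqrt n\,\mathbb P_{N,M}s$. Given the node attributes, $nY^c_{ij}$ has mean $g_{ij}\lambda_{ij}e^{\min(V_{ij},1)}+O(1/n)$. This mean is bounded and differs from $g_{ij}\lambda_{ij}$ by $o(1)$ in $L^2$. Since $|e^{\min(x,1)}-1-x|\le x^2$ for all $x$,
$$
\mathbb ES_n=\mathbb E\lambda\eta H+O(n^{-1/2}).
$$

Decompose $S_n-\mathbb ES_n$ into the link noise given the nodes, the two Hájek projections, and a degenerate remainder. The remainder has variance $O(1/n)$. Each projection is a sum of independent terms bounded by $Cn^{-1/2}$. The same is true of the link noise conditionally on the nodes, and its conditional variance is within $o_P(1)$ of the first term of
$$
\Sigma_n=\frac{\mathbb E\lambda HH^\top}{\phi(1-\phi)}+\frac{\operatorname{Var}\mathbb E[(g-1)\lambda H\mid X,A]}{1-\phi}+\frac{\operatorname{Var}\mathbb E[(g-1)\lambda H\mid W,B]}{\phi}.
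$$
Thus $\operatorname{Var}S_n=\Sigma_n+o(1)$. The matrix $\Sigma_n$ does not depend on $v$, and its eigenvalues are bounded away from zero and infinity. Applying Lindeberg's theorem conditionally to the link noise, and then to the projections, gives $\Sigma_n^{-1/2}(S_n-\mathbb ES_n)\Rightarrow\mathcal N(0,I)$.

### Step 2: Variance Estimation

Let $\check\Sigma$ be $\hat\Sigma$ with $s$ in place of $\hat s$. It has $O(n^3)$ summands and $\mathbb Es_{ij}=O(n^{-1/2})$, so $\mathbb E\check\Sigma=\operatorname{Var}S_n+O(1/n)$.

Two summands are independent unless they share a node. If they do, their dyads form a connected graph with $d\le4$ distinct dyads and at most $d+1$ nodes. There are $O(n^{d+1})$ such configurations. Since $\|s_{ij}\|\le C(nY^*_{ij}+1)$, each covariance is $O(n^{4-d})$. Every entry of $\check\Sigma$ therefore has variance $O(n^{-6}n^5)$, and $\check\Sigma=\Sigma_n+o_P(1)$.

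For an array $u$, define the seminorm $[u]$ by
$$
[u]^2=\frac n{(NM)^2}\Big(\sum_i\big\|\textstyle\sum_ju_{ij}\big\|^2+\displaystyle\sum_j\big\|\textstyle\sum_iu_{ij}\big\|^2+\displaystyle\sum_{ij}\|u_{ij}\|^2\Big).
$$
The bound on $\|s_{ij}\|$ gives $\mathbb E[s]^2=O(1)$. By (A.1),
$$
[\hat s-s]\le C\|y-Y^c\|_1/\sqrt n+C\|\hat\theta-\theta\|=o_P(1).
$$
The Cauchy–Schwarz inequality now gives $\hat\Sigma-\check\Sigma=o_P(1)$.

### Step 3: Coverage

The matrices $\hat G$ and $\hat B$ are consistent for $G=\mathbb E\lambda HR^\top$ and $B=\mathbb E\lambda^2HH^\top$. The smallest singular value of $G$ is bounded away from zero because $H$ includes $R$. Hence $\hat\kappa=\kappa_n+o_P(1)$, where $\kappa_n$ solves the population problem and $\|\kappa_n\|\asymp1$.

A Taylor expansion and $\hat G^\top\hat\kappa=\Gamma$ give $\sqrt n(\hat\Psi-\Psi)=\kappa_n^\top S_n+o_P(1)$. Moreover,
$$
|\kappa_n^\top\mathbb E\lambda\eta H|\le\bar\sigma(\kappa_n^\top B\kappa_n)^{1/2}.
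$$
Coverage follows from Step 1 and the definition of $cv_\alpha$. The claims about length follow because $\kappa_n$, $B$ and $\Sigma_n$ do not depend on $v$. ∎

## B Proof of Theorem 2

### Step 1: Lower Bound

We contaminate two models until they coincide, as in Huber's (1964) model; see Chen, Gao and Ren (2018). To make the contamination a function of the covariates, we randomize over a fine partition, in the spirit of Robins and Ritov (1997).

Fix an interior $\theta_0$ and a $\delta$ with $I_\pm(\delta;\theta_0)<1$. Put $\theta_1=\theta_0+a_n\delta$ and $t=\log n+\log\log n$. Let $\Lambda$ be the logistic CDF. For $k=0,1$, define the following functions of $(x,w)$:
$$
p_k=\Lambda(R^\top\theta_k-\log n),\quad \bar p_k=\Lambda(R^\top\theta_k-\log n+t),\quad \gamma_k=\frac{(p_{1-k}-p_k)_+}{\bar p_k-p_k}.
$$
Since $\bar p_k\to1$ uniformly, $n\mathbb E\gamma_0/a_n\to I_+(\delta;\theta_0)$ and $n\mathbb E\gamma_1/a_n\to I_-(\delta;\theta_0)$.

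Partition each covariate space into $n^4$ cells of equal probability. Give each pair of cells an independent uniform variable on $[0,1]$, and let $\zeta(x,w)$ be the variable for the pair containing $(x,w)$. Set
$$
\eta_k(x,w)=\sqrt n\,t\,\mathbf 1\{\zeta(x,w)\le\gamma_k(x,w)\}.
$$
The random variable $\mathbb E(|\eta_k|^p\mid\zeta)$ has mean tending to $\bar\sigma^pI_\pm(\delta;\theta_0)<\bar\sigma^p$. Its variance is at most $n^pt^{2p}n^{-8}\to0$. So $(\theta_k,\eta_k)$ defines a member of $\mathcal M_n^0(p)$ w.p.a.1 over $\zeta$. Conditioning $\zeta$ on this event changes the mixture law by $o(1)$ in total variation.

With probability at least $1-n^{-2}$, no two scientists and no two projects share a cell. Given such covariates, the links in the unconditioned mixture are independent, with probabilities
$$
p_k+\gamma_k(\bar p_k-p_k)=\max(p_0,p_1).
$$
These do not depend on $k$, so the two mixtures are $o(1)$ apart. Apply (1) and take the supremum over $\delta$ and $\theta_0$. This gives $\liminf\chi(\mathcal M_n^0(p))/a_n\ge\bar\omega/2$.

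For part (ii), let $\theta_1$ be the given interior point. Choose a positive multiple $\delta$ of $\delta_0$ with $I_+(\delta;\theta_1)<1$, and fix an integer $K$. Repeat the construction with $\theta_0=\theta_1-a_nl\delta/K$ for $l=1,\dots,K$. Now $\max(p_0,p_1)=p_1$, so each of these $K$ mixtures is within $o(1)$ of the correctly specified law at $\theta_1$. Under that law, $CI_n$ contains at most one of the $K$ targets w.p.a.1. The worst-case coverage is therefore at most $1/K+o(1)$, and $K$ is arbitrary.

### Step 2: Trimming

Consider a model in $\mathcal M_n(p)$ and let $m_n=a_nNM/n$, so that $m_n/\sqrt n\to\infty$. Lemma 1(i) gives $\mathbb E\|Y^+\|_1\le(1+o(1))m_n$.

Obtain $\bar Y$ from $Y$ by deleting all links at nodes of degree above $n^{1/4}$. Write $\bar Y=Y^c+E^+-E^-$, where $E^+$ holds the retained links of $Y^+$ and $E^-$ holds the deleted links of $Y^c$. We claim that
$$
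\|E^-\|_1=o_P(m_n),\qquad\|E^+\|_1\le(1+o_P(1))m_n.\tag{B.1}
$$

W.p.a.1, every trimmed node has at most $\log n$ links in $Y^c$ and at least $n^{1/4}/2$ links in $Y^+$. Then $\|E^-\|_1\le4n^{-1/4}\|Y^+\|_1\log n$, which proves the first claim.

Call a node *light* if its expected degree in $Y^+$, given its own attributes, is at most $2n^{1/4}$. This degree is conditionally binomial. By Chernoff's inequality, a node that is not light escapes trimming with probability at most $\exp(-n^{1/4}/4)$. So w.p.a.1, $\|E^+\|_1\le S$, where $S$ counts the links of $Y^+$ between light nodes. Only dyads that share a node are dependent, and lightness gives
$$
\operatorname{Var}S\le(1+4n^{1/4})\,\mathbb E\|Y^+\|_1=o(m_n^2).
$$
Chebyshev's inequality proves the second claim.

### Step 3: Upper Bound

Fix $\vartheta\in\Theta$. The set $\mathcal K=\{\mathbb E\lambda(\vartheta)sR:\ 0\le s(X,W)\le1\}$ is compact and convex. The functions $I_\pm(\cdot;\vartheta)$ are the support functions of $\pm\mathcal K$.

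The program defining $\omega(\vartheta)$ is strictly feasible. Its Karush–Kuhn–Tucker conditions give multipliers $c_\pm\ge0$ and functions $s_\pm$ with values in $[0,1]$ such that $h=c_+s_+-c_-s_-$ satisfies
$$
\mathbb E\lambda(\vartheta)hR=\Gamma,\qquad-c_-\le h\le c_+,\qquad c_++c_-=\omega(\vartheta).
$$
The last identity follows by multiplying the first by the maximizer and using complementary slackness.

Fix $\varepsilon>0$ and a finite $\varepsilon$-net of $\Theta$. Let $\hat\theta=\hat\theta(\bar Y)$, and take $(h,c_\pm)$ at the net point closest to $\hat\theta$. Define
$$
\check\Psi=\Gamma^\top\hat\theta+\mathbb P_{N,M}\{n\bar Y-\lambda(\hat\theta)\}h-a_n(c_+-c_-)/2.
$$
By (B.1) and Lemma 1(iii), $\|\hat\theta-\theta\|\le Ca_n$ w.p.a.1. There are finitely many possible $h$. Hence Lemma 1(ii) and a Taylor expansion give
$$
\check\Psi-\Psi=\{\Gamma-\mathbb E\lambda(\theta)hR\}^\top(\hat\theta-\theta)+\Big\{n\mathbb P_{N,M}E^+h-a_n\frac{c_+-c_-}2\Big\}+o_P(a_n),
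$$
where the expectation treats $h$ as fixed.

The first term is at most $C\varepsilon a_n$ in absolute value w.p.a.1. By (B.1), $n\mathbb P_{N,M}E^+h$ lies within $o_P(a_n)$ of $[-c_-a_n,c_+a_n]$. Therefore
$$
|\check\Psi-\Psi|\le(\bar\omega/2+C\varepsilon+o_P(1))a_n.
$$
Letting $\varepsilon\downarrow0$ gives $\limsup\chi(\mathcal M_n(p))/a_n\le\bar\omega/2$. Since $\mathcal M_n^0(p)\subset\mathcal M_n(p)$, part (i) follows. ∎

## C Proof of Theorem 3

The upper bound follows from Lemmas 1(iii) and 2. For the lower bound, we use the following inequality for Bernoulli laws with odds $qe^x$ and $q$. Their chi-square divergence is
$$
\frac{q(e^x-1)^2}{(1+qe^x)^2}\le q(e^x-1)^2.\tag{C.1}
$$
By Pinsker's inequality, the squared total variation distance between two product laws is at most the sum of the coordinatewise chi-square divergences.

Fix an interior $\theta_0$ and a small $c\in(0,1)$. Constants $C$ below do not depend on $c$. Take $g\equiv1$ and $v=0$, and compare $\theta_0$ with $\theta_0+cn^{-1/2}\delta_0$. By (C.1), the two laws are at most $Cc$ apart, so (1) gives a lower bound of order $n^{-1/2}$. This settles the case $r<\log n\log\log n$, in which $\epsilon_n\sqrt{\ell_n}=O(n^{-1/2})$.

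Suppose from now on that $r\ge\log n\log\log n$. Put
$$
J=\lceil\ell_n/4\rceil,\qquad \pi=c\min\Big\{\frac{\epsilon_n}{\sqrt J},\frac1{J\log^2n}\Big\},\qquad t=3\log n.
$$
Then
$$
\pi\le\epsilon_n,\qquad t^2\pi J\le9c,\qquad t^2n\pi^2J/r\le9c^2.\tag{C.2}
$$
We construct $P_0,P_1\in\mathcal R_n(r)$ with $\mathrm{TV}(P_0,P_1)\le Cc+o(1)$ whose targets differ by a fixed multiple of $\pi J$. Since $\pi J\asymp\min\{\epsilon_n\sqrt{\ell_n},\log^{-2}n\}$, the theorem then follows from (1).

### Step 1: Stars That Imitate Degree Heterogeneity

Matching Poisson mixtures is a standard lower-bound device; see, for example, Wu and Yang (2016). Here we need an exact match between a Poisson mixture and a mixture with extra links.

Let $b$ be the density of a sum of $J+2$ independent uniform variables on $[0,1/(J+2)]$. It is supported on $[0,1]$ and has $J$ continuous derivatives on $\mathbb R$. Each derivative replaces one convolution factor by a difference quotient, so $\|b^{(m)}\|_\infty\le(J+2)(2J+4)^m$.

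Let $b_J=(1-d/da)^Jb$. Since $\epsilon_n\le1/\log n$, for large $n$ we have
$$
\|b_J\|_\infty\le(2J+5)^{J+1}=\epsilon_n^{-1/4+o(1)}\le\pi^{-1/2}.
$$
Integration by parts gives
$$
\int e^{ax}b_J(a)\,da=(1+x)^J\int e^{ax}b(a)\,da.\tag{C.3}
$$

Let $\mu_0$ and $\mu_1$ each put mass $1-\pi-\sqrt\pi$ at zero. On $(0,1]$, give them densities $\sqrt\pi+\pi b$ and $\sqrt\pi+\pi b_J$, respectively. By the last two displays, both are probability laws. Their means satisfy $m_1-m_0=\pi J$ and $m_0,m_1\le2\sqrt\pi$.

Set $\theta_1=\theta_0+c_0\pi J\delta_0$ and
$$
\psi_{ij}=\frac{\lambda_{ij}(\theta_1)-\lambda_{ij}(\theta_0)}{\pi J},\qquad
\lambda^*_{ij}=\lambda_{ij}(\theta_0)-m_0\psi_{ij}=\lambda_{ij}(\theta_1)-m_1\psi_{ij}.
$$
Choose the constant $c_0>0$ so that $0\le\psi_{ij}\le\min\{1,(\bar g-1)\inf\lambda_{ij}\}$. For large $n$, $\lambda^*_{ij}$ is bounded away from zero.

Under hypothesis $k$, let $\theta=\theta_k$, draw $A_i\sim\mu_k$ independently of $X_i$, and set
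$$
g_{ij}=\frac{\lambda_{ij}^*+A_i\psi_{ij}}{\lambda_{ij}(\theta_k)},\qquad\text{so that}\qquad q_{ij}=\frac{\lambda^*_{ij}+A_i\psi_{ij}}n\asymp\frac1n.
$$
Assumption 1 holds under both hypotheses. The rest of the proof is conditional on the covariates, and all bounds are uniform in them.

We define two auxiliary network laws, $Q_0$ and $Q_1$. Under $Q_k$, draw $A_i\sim\mu_k$. Independently place on each dyad a Poisson$(\lambda^*_{ij}/n)$ number of *background points* and a Poisson$(A_i\psi_{ij}/n)$ number of *own points*.

Under $Q_0$, call a scientist *marked* if $A_i$ came from the component $\pi b$ of $\mu_0$. Each marked scientist makes $J$ independent trials. A trial places a *star point* on $(i,j)$ with probability $\psi_{ij}/n$, for $j=1,\dots,M$, and otherwise places nothing. There are no star points under $Q_1$. Under both laws, a dyad is linked if it carries at least one point.

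Put $x=\sum_j\psi_{ij}(z_j-1)/n$. Under $Q_0$, the counts of own and star points together in row $i$ have joint generating function
$$
\int e^{ax}d\mu_0(a)+\pi\{(1+x)^J-1\}\int e^{ax}b(a)\,da=\int e^{ax}d\mu_1(a),
$$
by (C.3). The right side is the generating function of the own points under $Q_1$. Rows are independent, so
$$
Q_0=Q_1.\tag{C.4}
$$

Background and own points give link probability $1-e^{-q_{ij}}$, whereas (2.1) with $V_{ij}=0$ gives $q_{ij}/(1+q_{ij})$. The chi-square divergence between these is $O(n^{-3})$. Exchanging them on any set of dyads therefore costs $o(1)$ in total variation. We use this below without further comment.

### Step 2: A Low-Rank Perturbation

Under hypothesis 0, let $D_{ij}$ indicate that $(i,j)$ carries a star point. Give each marked scientist an independent uniform vector $u_i\in\{\pm r^{-1/2}\}^r$, and put $u_i=0$ for the others. These vectors are nearly orthogonal, as in Johnson and Lindenstrauss (1984). Define $P_0$ by (2.1) with
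$$
V_{ij}=t\,u_i^\top\sum_{i'}D_{i'j}u_{i'}=t(D_{ij}+\xi_{ij}),\qquad\xi_{ij}=\sum_{i'\ne i}D_{i'j}u_i^\top u_{i'}.
$$
This matrix has rank at most $r$.

Condition on the variables of a marked scientist $i$. The terms of $\xi_{ij}$ are then independent and symmetric, and $P(D_{i'j}=1)\le\pi J/n$. Under this conditioning, for all real $s$,
$$
\mathbb E\xi_{ij}^2\le\pi J/r,\qquad1\le\mathbb Ee^{s\xi_{ij}}\le\exp\{\pi J(e^{s^2/(2r)}-1)\}.\tag{C.5}
$$
Unconditionally, (C.2) gives $\mathbb Ev_{ij}^2\le t^2(\pi J+n\pi^2J/r)\le18c$. Thus $P_0\in\mathcal R_n(r)$ for small $c$.

### Step 3: The Case $r\ge\log^2n$

Here $t^2/r\le9$. We compare $P_0$ and $Q_0$ given the marks, the $A_i$, the star points and the $u_i$. The links are then independent under both laws.

A dyad with $D_{ij}=1$ is linked under $Q_0$. Under $P_0$, it is unlinked with probability at most $Cn^{-2}e^{-t\xi_{ij}}$. By (C.5), the expected sum of these probabilities is $o(1)$.

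For marked $i$, (C.5) also gives
$$
\mathbb E(e^{t\xi_{ij}}-1)^2\le\mathbb Ee^{2t\xi_{ij}}-1\le C\pi Jt^2/r.
$$
By (C.1) and (C.2), the expected sum of the chi-square divergences over the other dyads is at most $Cn\pi^2Jt^2/r\le Cc^2$. Hence $\mathrm{TV}(P_0,Q_0)\le Cc+o(1)$.

Let $P_1$ be hypothesis 1 with $v=0$. It is within $o(1)$ of $Q_1$, and (C.4) completes this case.

### Step 4: The Case $\log n\log\log n\le r<\log^2n$

In this range, the cross terms $\xi_{ij}$ can create a growing number of unintended links. We show that these links involve few scientists, and we reproduce them under hypothesis 1.

We have $\pi\le n^{-1/2}$, $J\le\log n$ and $n\pi^2J\le c^2$. Put $K=n^{1/100}$. The following events hold w.p.a.1.

- (E1) $t|u_i^\top u_{i'}|\le\log K$ for all $i\ne i'$. By Hoeffding's inequality, the failure probability is at most $2n^2e^{-r/180000}\to0$.
- (E2) No project receives own or star points from three marked scientists. The failure probability is at most $n\{\pi(J+1)\}^3\to0$.
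- (E3) At most $2\sqrt n$ scientists are marked.

Let $\Xi_i$ collect the mark, $A_i$, $u_i$, and the own and star points of scientist $i$ under $Q_0$. The $\Xi_i$ are independent. Given $\Xi=(\Xi_i)$, draw independent Poisson variables $F_{ii'j}$, for $i\ne i'$, with means
$$
f_{ii'j}=D_{i'j}\,q_{ij}\big(\min\{e^{tu_i^\top u_{i'}},K\}-1\big)_+.
$$
Place $F_{ii'j}$ *cross points* on $(i,j)$. Let $Q_0'$ be the law of the network with these points added.

**Claim (1).** $\mathrm{TV}(P_0,Q_0')\le Cc^2+o(1)$.

Condition as in Step 3. We may assume (E1), and that each project has star points from at most two scientists. There are four kinds of dyads.

1. If $D_{ij}=1$, the link probabilities differ by at most $CK/n^2$. There are at most $nJ$ such dyads.
2. If $i$ is unmarked or $j$ has no star point, then $V_{ij}=0$ and the dyad has no cross points.
3. Suppose $i$ is marked, $D_{ij}=0$, and exactly one scientist has a star point at $j$. Up to $O(K^2/n^2)$, the link probabilities are $q_{ij}e^{V_{ij}}$ and $q_{ij}\max(e^{V_{ij}},1)$. They differ by at most $C/n$. The expected number of such dyads is at most $n^2\pi^2J\le c^2n$.
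4. If there are two such scientists instead, both probabilities are at most $CK^2/n$. The expected number of such dyads is at most $n^2\pi^3J^2\le\sqrt nJ^2$.

Summing these bounds proves the claim.

Let $T$ be the set of scientists that appear as $i$ or $i'$ in some nonzero $F_{ii'j}$. Let $\mathcal L$ be the set of dyads $(i,j)$ with $i\in T$ that carry an own, star or cross point.

**Claim (2).** $Q_0'$ is within $o(1)$ of the law of the union of $\mathcal L$ and an independent network drawn from $Q_1$.

Put $\Phi(\Xi)=\sum_{i\ne i'}\sum_jf_{ii'j}$. The inner sum depends only on $(\Xi_i,\Xi_{i'})$. It is at most $CKJ/n$ and vanishes unless both scientists are marked. Therefore
$$
\mathbb E\Phi\le CKJn\pi^2\le CK,\qquad\operatorname{Var}\Phi\le C(KJ/n)^2(n^3\pi^3+n^2\pi^2)\to0.
$$
In particular, $\mathbb E|T|\le2\mathbb E\sum F_{ii'j}\le CK$.

Let $\Xi'$ be an independent copy of $\Xi$. Exchange the coordinates of $\Xi$ and $\Xi'$ outside $T$, and call the result $(\tilde\Xi,\tilde\Xi')$. For each fixed $F$, this exchange is an involution that preserves the product law of $(\Xi,\Xi')$.

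Relative to that product law and counting measure, $(F,\Xi,\Xi')$ has density
$$
e^{-\Phi(\Xi)}\prod f_{ii'j}^{F_{ii'j}}/F_{ii'j}!.
$$
The product depends only on coordinates in $T$, so the exchange leaves it unchanged. The total variation distance between the laws of $(F,\Xi,\Xi')$ and $(F,\tilde\Xi,\tilde\Xi')$ thus equals
$$
\mathbb E\big(1-e^{\Phi(\Xi)-\Phi(\tilde\Xi)}\big)_+.\tag{C.6}
$$
Separate the pairs that meet $T$ and apply (E3) to both copies. W.p.a.1,
$$
\Phi(\tilde\Xi)\le\Phi(\Xi')+C|T|\sqrt n\,KJ/n=\Phi(\Xi)+o_P(1),
$$
where the equality uses $\operatorname{Var}\Phi\to0$. Hence (C.6) tends to zero.

After the exchange, the network consists of $\mathcal L$, the background points, and the points of $\Xi'$ in rows outside $T$. A row of $\Xi'$ has points only if its $A_i$ is positive. Adding the points of $\Xi'$ in the rows of $T$ therefore changes the network with probability at most $2\sqrt\pi\,\mathbb E|T|\to0$. The background points and $\Xi'$ together form a network that is independent of $\mathcal L$ and has law $Q_0=Q_1$. This proves the claim.

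**Claim (3).** Some $P_1\in\mathcal R_n(r)$ with parameter $\theta_1$ is within $o(1)$ of the law of this union.

Let $\mathcal G$ be the event that (E1) holds, $|T|\le K^2$, $|\mathcal L|\le K^2$, and each project belongs to at most four dyads of $\mathcal L$. We first show that $P(\mathcal G)\to1$.

Each scientist has at most $J$ star points. W.p.a.1, every scientist has at most $\log n$ own points. Hence $|\mathcal L|=O_P(K\log n)$. On (E2) and (E3), the number of cross points at a given project is conditionally Poisson with mean at most $CK/\sqrt n$. The probability that some project has three is then at most $CK^3/\sqrt n\to0$. Together with (E2), this bounds the number of dyads per project by four.

Generate $(F,\Xi)$ as auxiliary variables, independently of the $A_i\sim\mu_1$ of hypothesis 1. Define $P_1$ by (2.1) with
$$
V_{ij}=t\,\mathbf 1_{\mathcal G}\,\mathbf 1\{i\in T\}\ u_i^\top\sum_{i':(i',j)\in\mathcal L}u_{i'}.
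$$
This matrix has rank at most $r$. It has at most $K^4$ nonzero entries, each bounded by $4t$. Hence $\mathbb P_{N,M}v^2\le CK^4t^2/n$, and $P_1\in\mathcal R_n(r)$ for large $n$.

On $\mathcal G$, we have $V_{ij}\ge t-3\log K$ for $(i,j)\in\mathcal L$. All these dyads are linked except with probability $O(K^5/n^2)$. The other nonzero entries satisfy $|V_{ij}|\le4\log K$. Under either law, none of their dyads is linked except with probability $O(K^8/n)$. All remaining dyads have $V_{ij}=0$. This proves the claim.

Claims (1)–(3) give $\mathrm{TV}(P_0,P_1)\le Cc^2+o(1)$. Choosing $c$ small completes the proof. ∎

## D Proof of Lemmas 1 and 2

### D.1 Proof of Lemma 1

**Part (i).** Given the nodes and $v$, the probability that $Y^+_{ij}=1$ is at most $\mathbf 1\{V_{ij}>1\}\min(1,Ce^{V_{ij}}/n)$. Put $x_n=\log n-\log\log n$. For $V_{ij}\ge x_n$, this probability is at most $V_{ij}^p/x_n^p$.

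On $[1,x_n]$, the function $e^x/x^p$ is log-convex, so it is largest at an endpoint. This gives $Ce^x/(nx^p)=o(\log^{-p}n)$ uniformly on that interval. Summing over dyads proves (i).

**Part (ii).** Since $|e^{\min(x,1)}-1|\le2|x|$,
$$
\mathbb E\|Y^c-Y^0\|_1\le\frac Cn\sum_{ij}\mathbb E|V_{ij}|\le C\sqrt n.
$$
It therefore suffices to consider $Y^0$. The summands $(nY^0_{ij}-\lambda_{ij})h_{ij}$ have mean $O(1/n)$ and variance $O(n)$. Two distinct summands have covariance $O(1)$ if they share a node and are independent otherwise. Their average has mean square $O(1/n)$.

**Part (iii).** The objective has Hessian $-\mathbb P_{N,M}\lambda(\vartheta)RR^\top$, which does not involve $y$. W.p.a.1, the objective is strongly concave on $\Theta$ with a fixed modulus. Comparing its values at $\hat\theta(y)$ and $\theta$ gives
$$
\|\hat\theta(y)-\theta\|\le C\|\mathbb P_{N,M}\{ny-\lambda(\theta)\}R\|.
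$$
Now apply (ii) and the triangle inequality. ∎

### D.2 Proof of Lemma 2

**A feasible point.** We remove high-degree nodes, as in Feige and Ofek (2005), and bound the operator norm by assigning each link to an endpoint, as in Hayes (2006).

Fix an integer $k\ge\max(3,2eC_*)$. The probability that, for some $s$, a set of $s$ nodes spans at least $ks$ links of $Y^*$ is at most
$$
\sum_{s=1}^n\Big[\frac{en}s\Big(\frac{eC_*s}{kn}\Big)^k\Big]^s\le\sum_{s=1}^n\Big(\frac s{2n}\Big)^s\to0.
$$
Outside this event, every subgraph has a node of degree below $2k$. Removing such nodes one at a time assigns each link to one of its endpoints, with at most $2k$ links per node.

Let $d=\lceil3\ell_n\rceil$. Obtain $y^\dagger$ from $Y^c$ by deleting all links at nodes of degree above $d$. The links of $y^\dagger$ assigned to scientists form a matrix with row sums at most $2k$ and column sums at most $d$. Its operator norm is at most $\sqrt{2kd}$. The same bound holds for the links assigned to projects. So $y^\dagger$ is feasible in (2.2) w.p.a.1 whenever $C_0\ge4\sqrt{2k}$.

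A link is deleted only if one of its endpoints has at least $d$ other links in $Y^*$. Since $C_*^d/d!=\epsilon_n^{3+o(1)}$,
$$
\mathbb E\|Y^c-y^\dagger\|_1\le Cn\,C_*^d/d!\le Cn\epsilon_n^2.\tag{D.1}
$$

**The retained weight on $Y^+$.** Let $w=\sum_{ij}\tilde Y_{ij}Y^+_{ij}$. When $y^\dagger$ is feasible, $\|\tilde Y\|_1\ge\|y^\dagger\|_1$. Then
$$
\|\tilde Y-Y^c\|_1=\|Y^c\|_1-\|\tilde Y\|_1+2w\le\|Y^c-y^\dagger\|_1+2w.\tag{D.2}
$$
Lemma 1(i) with $p=2$ gives $w\le\|Y^+\|_1=O_P(n/\log^2n)$.

For a second bound, put $\tau=\frac14\log n$. Links of $Y^+$ require $V_{ij}>1$. The expected number of them with $V_{ij}\le\tau$ is thus at most $Cn^{-1}e^\tau\,\mathbb E\|V\|_F^2\le Cn^{1/4}$.

For the other links, use the singular value decomposition to write $V_{ij}=e_i^\top f_j$ with $\sum_i\|e_i\|^2=\sum_j\|f_j\|^2=\|V\|_*$. Since $\tilde Y\ge0$,
$$
\tau\sum_{ij}\tilde Y_{ij}\mathbf 1\{V_{ij}>\tau\}\le\sum_{ij}\tilde Y_{ij}\|e_i\|\|f_j\|\le\|\tilde Y\|_{op}\|V\|_*\le C_0\sqrt{\ell_nr}\,\|V\|_F.
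$$
As $\|V\|_F=O_P(\sqrt n)$ and $n^{1/4}=o(n\epsilon_n)$, we obtain $w=O_P(n\epsilon_n\sqrt{\ell_n})$.

Finally, $\epsilon_n^2\le\min\{\epsilon_n\sqrt{\ell_n},\log^{-2}n\}$. Substituting (D.1) and the two bounds on $w$ into (D.2) proves the lemma. ∎

## References

Acharya, J., A. Jain, G. Kamath, A. T. Suresh and H. Zhang (2022). Robust estimation for random graphs. *Conference on Learning Theory*. arXiv:2111.05320.

Andrews, I., R. Li and Y. Shang (2026). Misspecification-averse estimation. arXiv:2604.23176.

Armstrong, T. B. and M. Kolesár (2021). Sensitivity analysis using approximate moment condition models. *Quantitative Economics* 12.

Armstrong, T. B., M. Weidner and A. Zeleneev (2023). Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.

Bonhomme, S. and M. Weidner (2022). Minimizing sensitivity to model misspecification. *Quantitative Economics* 13.

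Candelaria, L. E. and Y. Zhang (2024). Robust inference in locally misspecified bipartite networks. arXiv:2403.13725.

Chen, H., J. Ding, Y. Hua and D. Steurer (2024). Private edge density estimation for random graphs: Optimal, efficient and robust. arXiv:2405.16663.

Chen, H., J. Ding, Y. Hua and S. Tiegel (2025). Improved robust estimation for Erdős–Rényi graphs: The sparse regime and optimal breakdown point. arXiv:2503.03923.

Chen, M., C. Gao and Z. Ren (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Annals of Statistics* 46.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22.

Feige, U. and E. Ofek (2005). Spectral techniques applied to sparse random graphs. *Random Structures & Algorithms* 27.

Graham, B. S. (2020). Sparse network asymptotics for logistic regression. arXiv:2010.04703.

Hayes, T. P. (2006). A simple condition implying rapid mixing of single-site dynamics on spin systems. *IEEE Symposium on Foundations of Computer Science*.

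Huber, P. J. (1964). Robust estimation of a location parameter. *Annals of Mathematical Statistics* 35.

Johnson, W. B. and J. Lindenstrauss (1984). Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics* 26.

Robins, J. M. and Y. Ritov (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16.

Wu, Y. and P. Yang (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* 62.
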